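# A Sharp Sensor Threshold for Neural Scaling Laws of Transformer Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers learn Hölder operators at power-law rates when the inputs have finite intrinsic dimension, and for band-limited inputs a fixed number of point sensors is enough (Yan et al., 2026). We determine what happens one step further, for analytic inputs on a $d$-dimensional domain. In the worst case, the number of sensors needed for a power law in the accuracy $\epsilon$ is of exact order $(\log\frac1\epsilon)^{d/(d+1)}$. With $k$ sensors below this threshold, the smallest model has size $\epsilon^{-\exp(\Theta(z))}$, where $z=k^{-1-1/d}\log\frac1\epsilon$. The lower bound holds on a single input class of arbitrarily small dimension, for every placement of the sensors and for Transformers of any depth with unrestricted real weights. It applies to the periodic Burgers and KdV solution operators. The same threshold governs the sample size. At any fixed resolution the scaling law is therefore logarithmic, even when the sensors determine the input uniquely. These results follow from matching upper and lower bounds for the stability of point evaluation on finite-dimensional sets of analytic functions.

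## 1 Introduction

An operator network sees its input function only through the values at finitely many sensors. The number of sensors is a resource alongside model size and data size, and in physical measurements it is often the hardest one to increase.

For general Lipschitz operators on infinite-dimensional classes, errors decay more slowly than any power of the model size or data size (Lanthaler & Stuart, 2026; Adcock et al., 2025). Yan et al. (2026), building on Shi & Liao (2026), recover power laws when the input class has $L^2$ covering dimension $d_{\mathcal U}<\infty$. For a $\gamma$-Hölder operator with $C^\alpha$ inputs in $d$ variables and $C^\beta$ outputs in $d_2$ variables, their two-block Transformer reaches error $\epsilon$ with about $\epsilon^{-s}$ parameters and $\epsilon^{-2-s}$ samples, where

$$s=s_0+\frac{2d}{\alpha}\Big(1+\frac2\gamma\Big),\qquad s_0=\frac{d_{\mathcal U}}{\gamma}+\frac{d_2}{\beta}.$$

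The number of sensors grows polynomially in $1/\epsilon$. Their Corollary 1 shows that band-limited inputs need only a fixed grid, with exponent $s_0$.

One might expect this corollary to extend to analytic inputs. Sampling such inputs at their effective Nyquist rate takes about $(\log\frac1\epsilon)^d$ sensors, but this ignores the finite dimension. Friz & Robinson (2001) and Kukavica & Robinson (2004) proved that almost every choice of at least $16d_{\mathcal U}+1$ points distinguishes the members of a finite-dimensional set of analytic functions. If point values are replaced by generic linear measurements, a fixed number gives a Hölder inverse (Hunt & Kaloshin, 1999). For families that are also parametrized analytically, finitely many generic measurements give uniqueness (Sontag, 2002; Alberti et al., 2026), and uniqueness gives Hölder stability (Cârstea, 2026). None of these results gives the stability of point sensors under a covering assumption alone. We ask:

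*How many sensors does a power scaling law need?*

Our contributions are as follows.

- **Stability.** Theorem 1 determines how well $k$ sensors can separate the members of a finite-dimensional analytic class, from constant $k$ up to the Nyquist rate.
- **Approximation and model scaling.** Theorem 2 shows that power laws begin at $k\asymp(\log\frac1\epsilon)^{d/(d+1)}$, which is sublogarithmic in every dimension. Well above this threshold, the band-limited exponent $s_0$ is attained. Below it, the bounds match up to a constant in the double exponent.
- **Generalization and data scaling.** Theorem 3 gives the same threshold for the sample size, with lower bounds for every learning rule.

We also show that no rate of Fourier decay, however fast, can replace exact band limitation in the corollary of Yan et al.

The lower bounds use a lifting construction that repeatedly gives up a few orders of vanishing to double the precision with which zeros are placed. The upper bounds show that no class can make this exchange at a better rate.

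**Organization.** Section 2 fixes the setting, Section 3 states the results, and Section 4 sketches the proofs. Section 5 gives examples. The appendices contain the full proofs.

**Notation.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The space $\mathcal P_m$ consists of the real trigonometric polynomials with frequencies $\|\xi\|_\infty\le m$. Covers have their centers in the set covered. Our $d$ and $k$ are the $d_1$ and $n_x$ of Yan et al. Throughout,

$$\lambda=\log\frac1\epsilon,\qquad z=\frac{\lambda}{k^{1+1/d}},\qquad w=z^{1/(d+1)}.$$

The positive constants $c,C,\epsilon_0$ may change from line to line. They depend on the dimensions, the noise level and the constants in the assumptions, but never on $\epsilon,k,n,n_y$. We always take $\epsilon<\epsilon_0$.

## 2 Operator Learning Problem and Transformer Architecture

### 2.1 Problem setup

The operator $G$ maps a class $\mathcal U$ of real functions on $\mathbb T^d$ to real functions on $\Omega_{\mathcal V}\subset[0,1]^{d_2}$. The output domain carries a probability measure $\rho_y$.

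**Setting 1 (Data generation).** All inputs share the sensors $X=(x_1,\dots,x_k)$, and $u$ is observed through $S_Xu=((x_i,u(x_i)))_{i\le k}$. The sample $\mathcal S$ contains $n$ independent inputs from a law $\rho_u$ on $\mathcal U$. For each input, it records $G(u)$ at $n_y$ independent points drawn from $\rho_y$, with independent centered $\sigma$-sub-Gaussian noise. The risk of a predictor $T$ is

$$\mathcal L(T)=\mathbb E_{u\sim\rho_u}\|T(S_Xu,\cdot)-G(u)\|_{L^2(\rho_y)}^2 .$$

**Definition 1 (Jittered sensors).** Put $K=\lfloor k^{1/d}\rfloor$ and divide $\mathbb T^d$ into $K^d$ equal cubes, called cells. Draw one uniform point in each cell and $k-K^d$ further uniform points in $\mathbb T^d$, all independently.

**Definition 2 (Separation).**

$$\delta_X(\epsilon)=\inf\Big\{\max_{i\le k}|u(x_i)-v(x_i)|:\ u,v\in\mathcal U,\ \|u-v\|_{L^2}\ge\epsilon\Big\}.$$

### 2.2 Transformer architecture

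We use the architecture of Yan et al. (2026, Definition 1). There is one token per sensor and one for the query, followed by padding. The tokens are embedded affinely and a positional matrix is added. Each block applies multi-head softmax attention and then a token-wise ReLU network with one hidden layer. The output is a linear functional of the final array.

As in that paper, the size $N$ counts every entry of every matrix and bias, including the positional matrix and the readout. In particular, the sequence length is at most $N$. We write $M$ for the largest absolute value of a parameter, and

$$\operatorname{err}(T)=\sup_{u\in\mathcal U}\|T(S_Xu,\cdot)-G(u)\|_{L^2(\rho_y)}.$$

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Operator and outputs).** For some $\gamma,\beta\in(0,1]$ and all $u,v\in\mathcal U$,

$$\|G(u)-G(v)\|_{L^2(\rho_y)}\le L_G\|u-v\|_{L^2}^\gamma,\qquad \|G(u)\|_{C^\beta}\le B_{\mathcal V}.$$

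**Assumption 2 (Inputs).** There are $\tau,d_{\mathcal U}>0$ and $B,C_1\ge1$ such that:

1. every $u\in\mathcal U$ has $\|u\|_\tau:=\sum_\xi|\hat u(\xi)|e^{2\pi\tau\|\xi\|_1}\le B$;
2. for each $r\in(0,1]$, $\mathcal U$ has an $r$-cover in $L^2$ of size at most $C_1r^{-d_{\mathcal U}}$.

These conditions imply the assumptions of Yan et al. for every $\alpha$. Our lower bounds apply to each operator of the following kind.

**Definition 3.** An operator $G$ on $\{\|u\|_\tau\le1\}$ is *conservative* if $|G(u)|\le B_{\mathcal V}$ and $\int G(u)\,d\rho_y=\int u\,dx$ for all $u$.

### 3.2 Stability of point sensors

**Theorem 1 (Sharp separation law).**

(a) *Let Assumption 2 hold and $2d_{\mathcal U}<k\le\lambda^d$. With probability at least $1-\epsilon^2$, jittered sensors satisfy*

$$\delta_X(\epsilon)\ge\epsilon^{\exp(C(z+w))}.$$

(b) *For all $\tau,d_{\mathcal U}>0$ there is a compact class $\mathcal U_*$ that satisfies Assumption 2 with $B=C_1=1$ and has the following property. For every $\epsilon<\epsilon_0$, every $k\le c\lambda^d$ and every choice of $k$ sensors,*

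$$\delta_X(\epsilon)\le\epsilon^{\exp(c(z+w))}.$$

The proof is in Appendix B. We note two consequences.

- **The threshold.** Hölder stability, $\delta_X(\epsilon)\ge\epsilon^{O(1)}$, can be guaranteed exactly when $z$ is bounded. Nearly Lipschitz stability, $\delta_X(\epsilon)\ge\epsilon^{1+o(1)}$, can be guaranteed exactly when $z\to0$.
- **Knowing the class does not help.** In (a) the sensors ignore the class. In (b) the class is fixed first, and the sensors may be optimized for it and for $\epsilon$.

### 3.3 Approximation theory and model scaling law

**Theorem 2 (Model size).**

(a) *Let Assumptions 1 and 2 hold and $2d_{\mathcal U}<k\le\lambda^d$. With probability at least $1-\epsilon^2$ over jittered sensors, some two-block Transformer has $\operatorname{err}(T)\le\epsilon$ and*

$$N\le\epsilon^{-s_0\exp(C(z+w))},\qquad M\le\epsilon^{-C\exp(C(z+w))}.$$

(b) *The class $\mathcal U_*$ can be chosen so that the following also holds. Let $G$ be conservative and $z\ge C$. For every choice of $k$ sensors, every Transformer with $\operatorname{err}(T)\le\epsilon$ on $\mathcal U_*$, of any depth and with any real weights, has*

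$$N\ge\epsilon^{-\exp(cz)}.$$

The proof is in Appendix C. In the worst case over the assumptions, the theorem gives the following picture.

- **The sensor cost of a power law.** For each large fixed $p$ and all sufficiently small $\epsilon$, the least number of sensors compatible with $N\le\epsilon^{-p}$ has order $(\lambda/\log p)^{d/(d+1)}$. If $z\to0$, then $N\le\epsilon^{-s_0-o(1)}$.
- **Logarithmic scaling at fixed resolution.** For fixed $k>2d_{\mathcal U}$ and large $N$, the best error lies between $(\log N)^{-Ck^{1+1/d}}$ and $(\log N)^{-ck^{1+1/d}}$.

**Corollary 1 (Band limitation cannot be relaxed).** *For every $\omega:\mathbb Z^d\to(0,\infty)$ and $d_{\mathcal U}>0$, there is a class that satisfies Assumption 2 and $|\hat u(\xi)|\le\omega(\xi)$ and has the following property. For each fixed $k$ and conservative $G$, the least size $N(\epsilon)$ achieving error $\epsilon$, over all sensors and Transformers, satisfies $\log N(\epsilon)/\log(1/\epsilon)\to\infty$.*

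### 3.4 Generalization theory and data scaling law

**Theorem 3 (Sample size).**

(a) *On the event of Theorem 2(a), let $\widehat T$ minimize the empirical squared loss over that architecture and weight bound, with outputs clipped to $[-B_{\mathcal V},B_{\mathcal V}]$. Then $\mathbb E_{\mathcal S}\mathcal L(\widehat T)\le C\epsilon^2$ for every $\rho_u$, provided that $n_y\ge2$ and*

$$n\ge\epsilon^{-(2+s_0)\exp(C(z+w))}.$$

*For the converse, let $G$ be conservative, $\sigma=0$, $n_y$ arbitrary and $z\ge C$. Fix any law for the $k$ sensors and any learning rule $\widehat T$. The rule may know $G$, but it is not given $\mathcal U$ or $\rho_u$. The classes below satisfy Assumption 2 with $B=C_1=1$.*

(b) *If $n\le\epsilon^{-\exp(cz)}$, then for some class, $\mathbb E_X\sup_{\rho_u}\mathbb E_{\mathcal S}\mathcal L(\widehat T)\ge\epsilon^2$.*

(c) *If $n\le\epsilon^{-cz}$, then for some class and one law $\rho_u$ that does not depend on $X$, $\mathbb E_X\mathbb E_{\mathcal S}\mathcal L(\widehat T)\ge\epsilon^3$.*

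The proof is in Appendix D. The data scaling law has two regimes.

- **Above the threshold.** If $(\log n)^{d/(d+1)}\ll k\le c(\log n)^d$, the risk is at most $n^{-2/(2+s_0)+o(1)}$.
- **Below the threshold.** If $k\ll(\log n)^{d/(d+1)}$, part (c) applies with some $\lambda=o(\log n)$. Every learning rule then has worst-case risk at least $n^{-o(1)}$.

## 4 Proof Sketch

### 4.1 Proof sketch of Theorem 1

**Step 1: Hiding from all sensor sets.** Any $k$ sensors are zeros of a polynomial $Q$ of degree about $k^{1/d}$, taken from a fixed space of dimension $k+1$. The covering assumption allows $e^{c\lambda}$ functions of amplitude $\epsilon$, so we can store every such $Q$ to precision $e^{-c\lambda/k}$. Analyticity allows us to raise the stored polynomial to a power $j\asymp\lambda/k^{1/d}$. Its sensor values are then smaller than its maximum by a factor $e^{-c\lambda z}$.

**Step 2: Lifting.** Giving up $Ck$ of the $j$ orders of vanishing lets us double the number of stored digits. The resulting change in the function is so small that the covering bound survives. This can be repeated about $j/k\asymp z$ times, which produces the double exponential.

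**Step 3: The converse.** A potential-theoretic estimate shows that on most cells a difference $u-v$ behaves like a polynomial of degree $O(\lambda/k^{1/d})$. We track its apparent order of vanishing at each sensor as the precision increases. Whenever the number of digits grows by a fixed factor, these orders must fall by $ck$ on average. They run out after $O(z)$ rounds.

Step 1 is the auxiliary polynomial method. The estimate in Step 3 is related to the good-cube argument of Donnelly & Fefferman (1988) and the mass estimates of Bombieri (1970). Passing to a derivative with a less degenerate zero is an idea from the node theorems of Friz, Kukavica and Robinson, and union bounds over covers of $\mathcal U-\mathcal U$ are standard in embedding theory. To our knowledge, the lifting construction and the matching descent argument are new.

### 4.2 Proof sketch of Theorems 2 and 3

For the upper bounds, we run the softmax partition of unity of Yan et al. at the scale $\delta_X$ in sensor space.

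Poor separation alone would only force large weights. To force a large model, we add a cloud of tiny random functions to the class. The cloud has small covering dimension, yet it masks the sensor values of the hidden function. Detecting that function then requires memorizing the cloud. A VC bound turns this into a lower bound on $N$, in the spirit of Yarotsky (2017), and an argument about unseen inputs gives a lower bound on $n$.

## 5 Examples

With uniform $\rho_y$, the mean, the identity and the heat semigroup are conservative and satisfy Assumption 1 with $\gamma=\beta=1$.

The same holds for the time-$T$ maps of the periodic viscous Burgers and KdV equations, the two equations tested by Yan et al. Both conserve the mean and keep bounded subsets of $H^2$ bounded on $[0,T]$. For two solutions, the energy inequality

$$\tfrac{d}{dt}\|u-v\|_{L^2}^2\le C\|(u+v)_x\|_\infty\|u-v\|_{L^2}^2$$

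gives Lipschitz continuity. All our lower bounds therefore apply to these operators. They do not conflict with the experiments of Yan et al., which use analytically parametrized input families.

## 6 Conclusion

**Conclusion.** Finite intrinsic dimension and analyticity guarantee power scaling laws only when the number of sensors grows at least like $(\log\frac1\epsilon)^{d/(d+1)}$. Jittered sensors and two Transformer blocks attain this order.

**Limitation.** The constants in the double exponents do not match. The hard class is a constructed countable set, so the lower bounds describe what the covering assumption permits and may not reflect typical data. When $\rho_u$ is fixed before the sensors are drawn, we determine the threshold but not the exact rate below it.

## References

- B. Adcock, G. Maier, R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
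- G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- E. Bombieri. Algebraic values of meromorphic maps. *Invent. Math.* 10, 1970.
- A. Brudnyi. Local inequalities for plurisubharmonic functions. *Ann. of Math.* 149, 1999.
- A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
- C. I. Cârstea. Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354, 2026.
- H. Donnelly, C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.* 93, 1988.
- P. Friz, J. C. Robinson. Parametrising the attractor of the two-dimensional Navier–Stokes equations with a finite number of nodal values. *Physica D* 148, 2001.
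- B. Hunt, V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12, 1999.
- M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.
- I. Kukavica, J. C. Robinson. Distinguishing smooth functions by a finite number of point values, and a version of the Takens embedding theorem. *Physica D* 196, 2004.
- S. Lanthaler, A. Stuart. The parametric complexity of operator learning. *IMA J. Numer. Anal.*, 2026.
- Z. Shi, W. Liao. Learning theory of Transformers: local-to-global approximation via softmax partition of unity. arXiv:2605.08811, 2026.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- H. Yan, Z. Shi, Y. Xi, P. Chen, W. Liao. Neural scaling laws of Transformer operator network. arXiv:2609.33533, 2026.
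- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

# Appendix

## A Earlier Results and Elementary Bounds

### A.1 Results used from earlier work

Write $\|v\|_X^2=k^{-1}\sum_iv(x_i)^2$.

**Lemma 1 (Realization; Yan et al., Lemmas 6–9 and Appendix B.3).** *Take any $k$ sensors, anchors $u_1,\dots,u_{C_U}\in\mathcal U$ and $y_1,\dots,y_{C_V}\in\Omega_{\mathcal V}$ with $C_UC_V>k$, and $M_u,M_y\ge1$. Define probability vectors by*

$$\pi_i(u)\propto e^{-M_u\|u-u_i\|_X^2},\qquad \pi'_j(y)\propto e^{-M_y\|y-y_j\|_2^2}.$$

*Some two-block Transformer is uniformly within $\epsilon/2$ of $\sum_{i,j}\pi_i(u)\pi'_j(y)G(u_i)(y_j)$. Its architecture is determined by $d,d_2,k$ and $C_UC_V$, and*

$$N\le Ck^2C_UC_V,\qquad M\le(C_UC_VM_uM_y/\epsilon)^C.$$

Yan et al. store quadrature weights and $\|u_i\|_{L^2}^2$ where we store $1/k$ and $\|u_i\|_X^2$. Their construction uses only upper bounds on these stored numbers, and it uses no property of the sensor locations.

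**Lemma 2 (Oracle inequality; Yan et al., Lemma 10 and Appendix C.2).** *Suppose this architecture, with weights bounded by $M$, contains a network with error at most $\epsilon$. For $n,n_y\ge2$, the clipped empirical risk minimizer satisfies*

$$\mathbb E_{\mathcal S}\mathcal L(\widehat T)\le C\Big(\epsilon^2+\frac{N\log(NM/\epsilon)}{n}\Big).$$

**Lemma 3 (VC bounds; Karpinski & Macintyre; Anthony & Bartlett, Theorems 8.14 and 4.3).** *Consider a family of sets indexed by $p$ real parameters. If membership is decided by at most $t$ arithmetic operations, comparisons and exponentials, the family has VC dimension $V\le Ct^2p^2$. For $n_0$ independent samples, all empirical frequencies are within $1/4$ of the true probabilities, except with probability $4(2n_0+1)^Ve^{-n_0/128}$.*

### A.2 Elementary bounds

The Fourier series gives $|f(x+iy)|\le\|f\|_\tau$ for $\|y\|_\infty\le\tau$. Splitting it at frequency $m$ gives

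$$\|f\|_\infty\le(2m+1)^{d/2}\|f\|_{L^2}+e^{-2\pi\tau m}\|f\|_\tau .$$

Hence, for $r\le1/2$, the class $\mathcal U$ has a sup-norm $r$-cover of size at most

$$C\big(r^{-1}\log^{d/2}(1/r)\big)^{d_{\mathcal U}}.\tag{1}$$

We also use that $k\le\lambda^d$ implies

$$\lambda w\ge\lambda^{1/(d+1)}\gg\log\lambda .\tag{2}$$

## B Proof of Theorem 1: Stability of Point Sensors

### B.1 Supporting lemmas

The next four lemmas are proved in Appendix E. We abbreviate plurisubharmonic to psh.

**Lemma 4 (Good cubes).** *Let $\Omega\subset\mathbb C^d$ be an open neighborhood of $[0,1]^d$, and let $\vartheta\in(0,1)$. There is $C_*=C_*(\Omega,\vartheta)$ with the following property. Suppose $\phi\le0$ is psh on $\Omega$ and $\sup_{[0,1]^d}\phi\ge-1$. Then, for every $K\ge1$, all but at most $\vartheta K^d$ of the grid cubes $I$ of side $1/K$ satisfy*

$$|\{x\in I:\phi(x)\le-t\}|\le e^{-Kt/C_*}|I|\qquad\text{for all }t\ge C_*.$$

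**Lemma 5 (Sublevel sets).** *Let $p\in\mathcal P_m$, let $\nu\le\nu'$ be multi-indices with $g=|\nu'-\nu|\ge1$, and let $a,b>0$. Then*

$$|\{x\in\mathbb T^d:|\partial^\nu p(x)|\le a,\ |\partial^{\nu'}p(x)|\ge b\}|\le4mg(a/b)^{1/g}.$$

**Lemma 6 (Lifting).** *Let $\theta\in(0,1]$, $m\ge4k^{1/d}$ and $H\ge Ck\log m$. Put $\Gamma=(2m+1)^d$ and $\bar z=m/k^{1+1/d}$. There is a finite set $\mathcal F\subset\mathcal P_m$ such that:*

1. *every $f\in\mathcal F$ has $\|f\|_\infty\le2$ and $\int f\ge1/(2\Gamma)$;*
2. *for each $r>0$, $\mathcal F$ has a sup-norm $r$-cover of size at most $\max\{e^H,r^{-\theta}\}$;*
3. *for any $k$ sensors $X$, there are $f\in\mathcal F$ and $f^\sharp\in\mathcal P_m$ with $f=f^\sharp$ on $X$ and*
$$\|f^\sharp\|_\infty\le\Delta:=2\exp(-cH\bar z\,e^{c\bar z}).$$

*Here $c,C$ depend only on $d,\theta$. If the factor $e^{c\bar z}$ is dropped from $\Delta$, one can also require $|\mathcal F|\le e^H$.*

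In the lower bounds we take

$$\theta=\min\{1,d_{\mathcal U}/4\},\qquad H=\frac{\theta\lambda}{2},\qquad m=\Big\lfloor\frac{\lambda}{1+8\pi\tau d}\Big\rfloor .\tag{3}$$

Then $\bar z\asymp z$, and Lemma 6 applies whenever $z\ge1$.

**Lemma 7 (Localization).** *With the choices (3), let $z<1$ and $k\le c\lambda^d$. There is a set $\mathcal F\subset\mathcal P_m$ with $|\mathcal F|\le e^H$ and property 1 of Lemma 6, such that for any $k$ sensors $X$ some $f\in\mathcal F$ has $\max_X|f|\le e^{-c\lambda w}$.*

### B.2 Proof of part (a) for small $z$

Let $\mathcal W=\mathcal U-\mathcal U$, and suppose $z\le z_0$ for a small constant $z_0$. By (1), $\mathcal W$ has a sup-norm $\epsilon^3$-cover of size at most $e^{C_2\lambda}$. Fix a member $f$ of this cover with $\|f\|_\infty\ge\epsilon/2$. The three-lines theorem, applied in the direction $y$, gives

$$|f(x+iy)|\le\|f\|_\infty e^{C_3\lambda\|y\|_\infty}\qquad(\|y\|_\infty\le\tau).$$

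Put $K'=\lceil((2C_2+4)\lambda)^{1/(d+1)}\rceil$ and $R=K'/K\le Cw$. For small $z_0$ we have $R\le\min\{1,\tau\}$. Choose a block $x_0+R[0,1]^d$ of $K'^d$ cells that contains a maximum point of $|f|$. The function

$$\phi(\zeta)=\frac{1}{C_3\lambda R}\log\frac{|f(x_0+R\zeta)|}{\|f\|_\infty}-1$$

satisfies the hypotheses of Lemma 4 on $\{\|\operatorname{Im}\zeta\|_\infty<1\}$. Apply that lemma with $K'$, $\vartheta=1/2$ and $t=C_*$. The good cubes contain independent uniform sensors, so

$$\mathbb P\Big(\max_X|f|\le\|f\|_\infty e^{-C_*C_3\lambda R}\Big)\le e^{-K'^{d+1}/2}\le e^{-(C_2+2)\lambda}.$$

Take a union bound over the cover. With probability at least $1-\epsilon^2$,

$$\delta_X(\epsilon)\ge\tfrac12\epsilon^{1+Cw}-\epsilon^3\ge\tfrac14\epsilon^{1+Cw},$$

provided $z_0$ is small enough that $Cw\le1$. By (2), the factor $1/4$ can be absorbed by increasing $C$. ∎

### B.3 Proof of part (a) for $z>z_0$

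Now $k\le C\lambda^{d/(d+1)}$. Let $k_0=\lfloor2d_{\mathcal U}\rfloor+1$. Fix $\kappa\in(2d_{\mathcal U},k_0)$ and $\eta\in(0,1/2)$ with

$$2d_{\mathcal U}(1+\eta)+3\eta\le\kappa(1-\eta).\tag{4}$$

**Step 1: The initial order of vanishing.** Let $f\in\mathcal W$ have $\|f\|_{L^2}\ge\epsilon$. Apply Lemma 4 to $\phi=(2\lambda)^{-1}\log(|f|/2B)$ with $\vartheta=1/(2k_0+1)$. Call a sensor *good* if it lies in a good cell.

If $K^d\le2k_0$, all cells are good. Otherwise at least $K^d/2$ are. In both cases the number $k'$ of good sensors satisfies

$$k'\ge\max\{k_0,\,2^{-d-1}k\}.\tag{5}$$

Let $x$ lie in a good cell. Put $\rho=e^{-sK}/K$, with a constant $s\ge1$ large enough that $\rho\le\tau e^{-K}/2$. The cell contains a cube of side $\rho$ that contains $x$, and this cube has relative volume $e^{-sdK}$. Lemma 4 with $t=C_*(sd+1)$ gives a point $x'$ of this cube with $|f(x')|\ge e^{-C_4\lambda}$.

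Set $J=\lceil2C_4\lambda/K\rceil$ and expand $f(x')$ in a Taylor series about $x$. By Cauchy's estimates, the terms of order above $J$ sum to at most $2^{d+1}Be^{-KJ}\le\frac12e^{-C_4\lambda}$. The other terms sum to at most $e^{d\rho}\max_{|\nu|\le J}|\partial^\nu f(x)|$. Therefore

$$\max_{|\nu|\le J}|\partial^\nu f(x)|>e^{-2C_4\lambda}\quad\text{at every good sensor }x.\tag{6}$$

**Step 2: An unlikely event.** Put $t_0=C_5\lambda(1+w)$, with $C_5\ge2C_4$ large. For $t\ge t_0$, let $\mathcal E_t$ be the event that there exist $f\in\mathcal W$, a set $A$ of sensors, and distinct multi-indices $\nu_i\le\nu_i'$ of order at most $J$ for $i\in A$, such that

$$|\partial^{\nu_i}f(x_i)|\le e^{-t},\qquad|\partial^{\nu_i'}f(x_i)|>e^{-\eta t},\qquad\sum_{i\in A}\frac1{|\nu_i'-\nu_i|}\ge\kappa .$$

We claim that $\mathbb P(\mathcal E_t)\le e^{-\eta t}$.

Let $m_t=\lceil t/\tau\rceil$. At $t=t_0$ we have $J\log(2\pi(1+t/\tau))\le C\lambda\log\lambda/K\le C\lambda w$. For large $C_5$, it follows that $(2\pi m_t)^J\le e^{\eta t/2}$ for all $t\ge t_0$.

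Take an $e^{-(1+\eta)t}$-cover of $\mathcal W$ in $L^2$ and project it onto $\mathcal P_{m_t}$. This gives at most $Ce^{2d_{\mathcal U}(1+\eta)t}$ polynomials. For each $f\in\mathcal W$, one of them, $p$, satisfies for all $|\nu|\le J$

$$\|\partial^\nu(f-p)\|_\infty\le(2\pi m_t)^J\Big[(2m_t+1)^{d/2}e^{-(1+\eta)t}+2Be^{-2\pi\tau m_t}\Big]\le e^{-t}.$$

The tail estimate uses that $r^Je^{-2\pi\tau r}$ decreases for $r\ge m_t$.

If $f$ witnesses $\mathcal E_t$, then $|\partial^{\nu_i}p(x_i)|\le2e^{-t}$ and $|\partial^{\nu_i'}p(x_i)|\ge e^{-\eta t}/2$. The sensors are independent, with densities at most $k$. For fixed $p$, $A$ and multi-indices, Lemma 5 bounds the probability of these inequalities by

$$(16km_tJ)^ke^{-\kappa(1-\eta)t}.$$

There are at most $(1+(J+1)^{2d})^k$ choices of $A$ and the multi-indices. Since $k\le Ct^{d/(d+1)}$, the two $k$-th powers together are at most $e^{Ck\log t}\le e^{\eta t}$. The claim now follows from (4).

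Put $t_l=t_0\eta^{-l}$. With probability at least $1-\sum_{l\ge0}e^{-t_l}\ge1-\epsilon^2$, none of the events $\mathcal E_{t_l}$, $l\ge1$, occurs. Assume this from now on.

**Step 3: Descent.** Let $f$ be as in Step 1, and suppose $\max_X|f|\le e^{-t_L}$. For each good sensor define

$$o_i(l)=\min\{|\nu|:|\partial^\nu f(x_i)|>e^{-t_l}\}.$$

By (6), $J\ge o_i(0)\ge\dots\ge o_i(L)\ge1$.

Fix $1\le l\le L$. Choose $\nu_i'$ attaining $o_i(l-1)$, and choose $\nu_i\le\nu_i'$ of order $o_i(l)-1$. These satisfy the two derivative inequalities in the definition of $\mathcal E_{t_l}$. Hence

$$\sum_{i\text{ good}}\frac{1}{1+o_i(l-1)-o_i(l)}<\kappa .$$

By the Cauchy–Schwarz inequality and (5),

$$\sum_{i\text{ good}}\big(o_i(l-1)-o_i(l)\big)\ge\frac{k'^2}{\kappa}-k'\ge\Big(\frac1\kappa-\frac1{k_0}\Big)k'^2 .$$

Summing over $l$ gives $cLk'^2\le k'J$, so $L\le CJ/k'\le Cz$.

Thus $\delta_X(\epsilon)\ge e^{-t_L}$ for $L=\lfloor Cz\rfloor+1$. Since $z>z_0$, we have $t_L\le\lambda e^{C'z}$. ∎

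### B.4 Proof of part (b)

In all lower bounds we may assume that $\lambda$ is an integer. Rounding $\lambda$ down increases $\epsilon$, and by (2) it changes only the constants.

For integers $\lambda\ge\lambda_0$ and $k\le c\lambda^d$, take $\mathcal F$ from Lemma 6 if $z\ge1$, and from Lemma 7 otherwise. Put $a=20\Gamma\epsilon$ and

$$\mathcal U_{\lambda,k}=(\{0\}\cup a\mathcal F)+\{0,v_1,\dots,v_{n_0}\},\qquad\mathcal U_*=\bigcup_{\lambda,k}\mathcal U_{\lambda,k}.\tag{7}$$

The *cloud* $v_1,\dots,v_{n_0}\in\mathcal P_m$ may be any list with $\|v_i\|_\infty\le\varrho$ and $n_0\le\varrho^{-\theta}$, for some $\varrho\le\epsilon$. For the present proof it may be empty. We choose it in Appendix C.

**Analyticity.** Every $u\in\mathcal U_{\lambda,k}$ has $\|u\|_\infty\le3a\le e^{-\lambda/2}$. By (3),

$$\|u\|_\tau\le3a\Gamma e^{\lambda/4}\le e^{-\lambda/2}.$$

Each piece is finite and the pieces shrink to $0$, so $\mathcal U_*$ is compact.

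**Covering.** For $r\le1$, each summand in (7) has a sup-norm $r$-cover of size at most $2r^{-\theta}$. For the cloud, use $\{0\}$ if $r\ge\varrho$, and all its points otherwise. For the first summand, use $\{0\}$ if $r\ge2a$. If $r<2a$, then $\max\{e^H,(a/r)^\theta\}\le r^{-\theta}$.

Each piece therefore has an $r$-cover of size $16r^{-2\theta}$. Pieces with $\lambda\ge2\log(1/r)$ lie within $r$ of $0$. So one ball covers $\mathcal U_*$ when $r\ge e^{-\lambda_0/2}$. For smaller $r$ and large $\lambda_0$, the number of balls needed is at most

$$1+16\big(2\log\tfrac1r\big)^{d+1}r^{-d_{\mathcal U}/2}\le r^{-d_{\mathcal U}}.$$

**Separation.** Given $X$, take $f$ from the relevant lemma. Both $0$ and $af$ lie in $\mathcal U_*$, and

$$\|af\|_{L^2}\ge\int af\ge10\epsilon.\tag{8}$$

Hence

$$\log\frac1{\delta_X(\epsilon)}\ge\lambda-C\log\lambda+\begin{cases}c\lambda ze^{cz},&z\ge1,\\ c\lambda w,&z<1.\end{cases}$$

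By (2), the right side is at least $\lambda e^{c'(z+w)}$. ∎

## C Proof of Theorem 2: Approximation and Model Scaling

### C.1 Upper bound

We may assume $L_G\ge1$. Put $r=(\epsilon/8L_G)^{1/\gamma}$, so that $\lambda\le\log(1/r)\le C\lambda$. By Theorem 1(a), with probability at least $1-\epsilon^2$,

$$\delta_X(r)\ge\delta:=r^{\exp(C(z+w))}.$$

Let $u_1,\dots,u_{C_U}$ be a sup-norm $\delta/(2\sqrt k)$-cover of $\mathcal U$, and set $M_u=2k\delta^{-2}\log(16B_{\mathcal V}C_U/\epsilon)$.

For each $u\in\mathcal U$, some anchor has $\|u-u_i\|_X^2\le\delta^2/(4k)$. Every anchor with $\|u-u_i\|_{L^2}\ge r$ has $\|u-u_i\|_X^2\ge\delta^2/k$. These distant anchors have total weight at most $C_Ue^{-3M_u\delta^2/(4k)}\le\epsilon/(16B_{\mathcal V})$. Therefore

$$\Big\|G(u)-\sum_i\pi_i(u)G(u_i)\Big\|_{L^2(\rho_y)}\le L_Gr^\gamma+\frac\epsilon8=\frac\epsilon4 .$$

The same argument on $\Omega_{\mathcal V}$ (Yan et al., Lemma 2) approximates each $G(u_i)$ uniformly within $\epsilon/4$, with $C_V\le C\epsilon^{-d_2/\beta}$ and $M_y\le\epsilon^{-C}$. By repeating anchors, we may take $C_U$ and $C_V$ equal to their upper bounds. Then $C_UC_V>k$, and the architecture does not depend on $\mathcal U$ or $G$.

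Lemma 1 gives a Transformer with error at most $\epsilon$. By (1) and $k\le\lambda^d$,

$$\log N\le(s_0\lambda+C\log\lambda)e^{C(z+w)},\qquad\log M\le C\lambda e^{C(z+w)}.$$

By (2), the term $C\log\lambda$ can be absorbed into the exponential. ∎

### C.2 Lower bound

**Step 1: A random cloud.** For each piece with $z\ge C$, set $\varrho=4\Gamma a\Delta$ and $n_0=\lfloor\varrho^{-\theta}\rfloor$. When $C$ is large, Lemma 6 gives a constant $c_1>0$ with

$$\varrho\le\epsilon,\qquad n_0\ge2\epsilon^{-\exp(2c_1z)}.\tag{9}$$

Draw $v,v_1,\dots,v_{n_0}$ independently and uniformly from the sup-norm ball of radius $\varrho$ in $\mathcal P_m$, a space of dimension $\Gamma$.

Given $X$, take $f,f^\sharp$ from Lemma 6. The ball and its translate by $af^\sharp$ both contain the centered ball of radius $\varrho(1-\frac1{4\Gamma})$, which has relative volume at least $3/4$. Since $S_X(v+af)=S_X(v+af^\sharp)$,

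$$d_{\rm TV}\big(S_Xv,\ S_X(v+af)\big)\le\tfrac14.\tag{10}$$

**Step 2: One cloud for all networks and sensors.** Let $N_0=\lceil\epsilon^{-\exp(c_1z)}\rceil$ and $p=\lceil\epsilon^{-3}\rceil$. For an architecture of size at most $N_0$, consider all sets of the form

$$\Big\{v\in\mathcal P_m:\ \frac1p\sum_{j=1}^pT\big((x_i,(Av)_i)_{i\le k},\,y_j\big)>5\epsilon\Big\}.\tag{11}$$

The free parameters are the weights of $T$, its positional matrix, the points $x_i$ and $y_j$, and an affine map $A:\mathcal P_m\to\mathbb R^k$.

One evaluation of $T$ takes $O(N_0^3)$ operations, and $k,\Gamma,p\le N_0^C$. By Lemma 3, this family has VC dimension at most $N_0^C$. There are at most $N_0^{CN_0}$ architectures. By (9), $n_0$ exceeds any prescribed power of $N_0$ once $z$ exceeds a suitable constant.

Lemma 3 and a union bound now give a cloud on which every set (11) has empirical frequency within $1/4$ of its probability. Use this cloud in (7).

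**Step 3: Contradiction.** Suppose that for some $X$, a Transformer of size at most $N_0$ has error at most $\epsilon$ on $\mathcal U_*$. Since $G$ is conservative,

$$\Big|\int T(S_Xu,y)\,d\rho_y-\int u\Big|\le\epsilon,\qquad\|T(S_Xu,\cdot)\|_{L^2(\rho_y)}\le B_{\mathcal V}+1 .$$

Draw $y_1,\dots,y_p$ independently from $\rho_y$, and put $\bar T(u)=p^{-1}\sum_jT(S_Xu,y_j)$. By Chebyshev's inequality, $|\bar T(u)-\int u|>2\epsilon$ with probability at most $1/16$. Fix the $y_j$ so that this happens for at most $n_0/8$ of the $2n_0$ inputs $v_i$ and $v_i+af$.

Outside these exceptions, (8) and (9) give $\bar T(v_i)\le3\epsilon$ and $\bar T(v_i+af)\ge7\epsilon$. The sets $\{v:\bar T(v)>5\epsilon\}$ and $\{v:\bar T(v+af)>5\epsilon\}$ have the form (11), and their empirical frequencies differ by at least $7/8$. By (10) and Step 2, they differ by at most $3/4$. This is a contradiction. ∎

### C.3 Proof of Corollary 1

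Replace $m$ in (3) by the largest $m'\le m$ with $\min_{\|\xi\|_\infty\le m'}\omega(\xi)\ge e^{-\lambda/2}$. Then $m'\to\infty$ as $\lambda\to\infty$. Keep only the pieces with $\bar z=m'/k^{1+1/d}\ge C$.

Their elements lie in $\mathcal P_{m'}$ and have sup norm at most $e^{-\lambda/2}$, so $|\hat u|\le\omega$. The proof in C.2, with $\bar z$ in place of $z$, gives $N(\epsilon)\ge\epsilon^{-\exp(c\bar z)}$. For fixed $k$ we have $\bar z\to\infty$. ∎

## D Proof of Theorem 3: Generalization and Data Scaling

**Part (a).** By Lemma 2, it suffices that $n\ge\epsilon^{-2}N\log(NM/\epsilon)$. Insert the bounds from Theorem 2(a) and use (2).

**Part (b).** Take the single piece $\mathcal U_{\lambda,k}$ with the random cloud from Step 1 of C.2. For $f\in\mathcal F$, let $\rho^f$ be the law of $v_i+b\,af$, where $i\le n_0$ and $b\in\{0,1\}$ are independent and uniform. Fix $X$, let $f$ be its hidden function from Lemma 6, and sample from $\rho^f$.

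By (9), $n\le n_0/2$. With probability at least $1/2$, the index $i$ of the test input $u$ does not occur in training. On this event, $v_i$ is uniform and independent of the trained predictor.

Let $\hat\mu=\int\widehat T(S_Xu,y)\,d\rho_y$. By (10), the guess $\mathbf 1\{\hat\mu>5\epsilon\}$ differs from $b$ with conditional probability at least $3/8$. When it does, $|\hat\mu-\int u|\ge4\epsilon$. Since $G$ is conservative, Jensen's inequality bounds the risk, averaged over the cloud, from below by

$$\tfrac12\cdot\tfrac38\cdot16\epsilon^2=3\epsilon^2.$$

Average over $X$, and choose a cloud that attains at least the average.

**Part (c).** Use the version of Lemma 6 with $|\mathcal F|\le e^H\le1/\epsilon$. Then $\varrho\le\epsilon$, $n_0\ge2\epsilon^{-cz}$, and (10) still holds. Let $\rho_u$ be the uniform mixture of the laws $\rho^f$, which does not depend on $X$.

For each $X$, the test input comes from the component of its hidden function with probability at least $\epsilon$. The argument for (b) applies on this event and gives risk at least $3\epsilon^3$. ∎

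## E Proofs of Supporting Lemmas

### E.1 Proof of Lemma 4

**Step 1: A Cartan-type estimate.** Let $E=I_1+iI_2$, where $I_1,I_2\subset\mathbb R^d$ are closed cubes, and let $\Omega'\supset E$ be open. If $\psi\le0$ is psh on $\Omega'$ and $\sup_E\psi\ge-1$, then

$$\int_{I_1}e^{-\psi(x+iy)/C}\,dx\le C\qquad(y\in I_2),\tag{12}$$

with $C=C(E,\Omega')$. Estimates of this kind are classical (see Brudnyi, 1999). We recall the argument.

Let $v\le0$ be subharmonic on a neighborhood of fixed width of a compact convex set $\Sigma\subset\mathbb C$ of bounded diameter. Suppose $v(\zeta_0)\ge-1$ for some $\zeta_0\in\Sigma$. The Riesz decomposition and Harnack's inequality give

$$v(\zeta)\ge-C+\int\log|\zeta-\zeta'|\,d\mu_0(\zeta')\qquad(\zeta\in\Sigma),$$

where $\mu_0\ge0$ is supported near $\Sigma$ and has mass at most $C$. By Jensen's inequality, $e^{-v/C'}$ has bounded integral on every segment in $\Sigma$. By homogeneity, the integral of $|v|$ on such a segment is at most $C|v(\zeta_0)|$.

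Applying the last bound one coordinate at a time gives $\int_{I_1}|\psi(x+iy)|\,dx\le C$. So $\psi(x_0+iy)\ge-C$ for some $x_0\in I_1$. Now apply the exponential bound on the complex lines $x_0+iy+\zeta e$, for real unit vectors $e$, and integrate in polar coordinates. This proves (12).

For bounded $K$, the lemma follows from (12) and Markov's inequality. We may therefore assume that $h=1/K$ is small.

**Step 2: Mass near the real space.** Fix a set $E\subset\Omega$ as above that contains $[0,1]^d$ in its interior. By (12), the integral of $|\phi|$ over each real slice of $E$ is at most $C$.

For a grid cube $I$ with center $x_I$, let $D_I(s)=x_I+[-sh,sh]^d+i[-sh,sh]^d$, and let $S=\bigcup_ID_I(3)$. Let $\mu=\sum_j\mu_j$ be the Laplacian of $\phi$, where the positive measure $\mu_j$ is the Laplacian in the variable $\zeta_j$. Then

$$\int_S|\phi|\le Ch^d,\qquad\mu(S)\le Ch^{d-1}.$$

The first bound follows by integrating over slices. For the second, test $\mu_j$ against a smooth cutoff that equals $1$ on $S$, is supported in $E\cap\{|\operatorname{Im}\zeta_i|\le4h\text{ for }i\ne j\}$, and has $\zeta_j$-derivatives bounded independently of $h$. Moving the derivatives onto the cutoff gives the bound.

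The sets $D_I(3)$ have bounded overlap. By Markov's inequality, all but $\vartheta K^d$ cubes satisfy

$$\int_{D_I(3)}|\phi|\le Ch^{2d},\qquad\mu(D_I(3))\le Ch^{2d-1}.\tag{13}$$

**Step 3: Removing the smooth part.** Fix such a cube. Let $\phi_h=\phi*\chi_h$, where $\chi_h$ is a standard radial mollifier on $\mathbb R^{2d}$ supported in the ball of radius $h$. Then $\phi_h$ is psh. By (13), on $D_I(2)$ we have $\phi\le\phi_h$ and $\phi_h\ge-C$, and the Laplacian of $\phi_h$ is at most $C/h$.

Let $\Phi$ be the fundamental solution of the Laplacian. Then $\phi_h-\phi=\mu*(\Phi*\chi_h-\Phi)$. The kernel here is nonnegative, is supported in the ball of radius $h$, and has integral at most $Ch^2$. Thus $\int_{D_I(1)}(\phi_h-\phi)\le Ch^{2d+1}$, and $\phi-\phi_h\ge-Ch$ at some point of $D_I(1)$.

The complex Hessian of $\phi_h$ is positive semidefinite with trace at most $C/h$, so it is at most $(C/h)\,\mathrm{Id}$. Hence

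$$\psi(\zeta)=\phi(\zeta)-\phi_h(\zeta)+\frac Ch\big(\|\zeta-x_I\|_2^2-8dh^2\big)$$

is psh and nonpositive in the interior of $D_I(2)$. It satisfies $\sup_{D_I(1)}\psi\ge-C'h$ and $\phi\ge\psi-C$.

Rescale $D_I(1)$ to unit size and apply (12) to $\psi/(C'h)$. Markov's inequality gives

$$|\{x\in I:\phi(x)\le-t\}|\le C''e^{-(t-C)/(C''h)}|I|.$$

For large $C_*$, this is at most $e^{-Kt/C_*}|I|$ for all $t\ge C_*$. ∎

### E.2 Proof of Lemma 5

This is an elementary estimate of van der Corput type (compare Carbery et al., 1999). Choose a chain $\nu=\nu_0\le\dots\le\nu_g=\nu'$ with unit steps, and put $s_i=a(b/a)^{i/g}$. At each point of the set, there is an $i<g$ with $|\partial^{\nu_i}p|\le s_i$ and $|\partial^{\nu_{i+1}}p|\ge s_{i+1}$.

On a coordinate circle in the direction $\nu_{i+1}-\nu_i$, the function $\partial^{\nu_i}p$ is either constant or takes each value at most $2m$ times. By the change of variables formula, the two inequalities hold on a subset of the circle of length at most $4ms_i/s_{i+1}$. Integrate over the other coordinates and sum over $i$. ∎

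### E.3 Proof of Lemma 6

**Construction.** Let $q=\lceil k^{1/d}\rceil$ and fix a subspace $V\subset\mathcal P_q$ of dimension $k+1$. All norms in this proof are sup norms. Set

$$j=2\Big\lfloor\frac m{2q}\Big\rfloor,\quad g=\Big\lceil\frac{32k}\theta\Big\rceil,\quad L=\Big\lfloor\frac j{2g}\Big\rfloor,\quad j_l=j-lg,\quad\eta_l=\exp\Big(-\frac{2^lH}{16k}\Big).$$

The hypothesis on $H$ gives $\eta_0\le1/(16\Gamma)$. Also $j_L\ge j/2$ and $j/k\ge\bar z/4$.

For $l\le L$, fix an $\eta_l^2$-cover of the unit sphere of $V$ of size at most $(3\eta_l^{-2})^{k+1}\le\eta_l^{-8k}$. For $Q$ on this sphere, let $Q_l$ be a nearest point of the $l$-th cover. Put $E_l=Q_l-Q_{l+1}$, so that $j\|E_l\|\le\eta_l$. Define

$$R_0=1,\qquad R_{l+1}=R_l\sum_{i=0}^g\binom{j_l}{i}Q_{l+1}^{\,g-i}E_l^{\,i},\qquad f_l=Q_l^{\,j_l}R_l .$$

Then $R_l\in\mathcal P_{lgq}$ and $f_l\in\mathcal P_{jq}\subset\mathcal P_m$. Let $\mathcal F$ consist of the functions $f_L$ obtained as $Q$ varies.

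Since $\binom{j_l}{i}\|E_l\|^i\le\eta_l^i$, we have $\|R_l\|\le\prod_i(1-\eta_i)^{-1}\le2$. Expanding $Q_l^{j_l}=(Q_{l+1}+E_l)^{j_l}$ gives

$$f_l-f_{l+1}=R_l\sum_{i>g}\binom{j_l}{i}Q_{l+1}^{\,j_l-i}E_l^{\,i}.$$

Thus $\|f_l-f_{l+1}\|\le4\eta_l^{g+1}$, and

$$\|f_l-f_L\|\le8\eta_l^{g+1}\le\tfrac12\eta_l^{\,g}.\tag{14}$$

**Property 1.** We have $\|f_L\|\le\|R_L\|\le2$. Since $j$ is even, $f_0=Q_0^j$ is nonnegative, so each of its Fourier coefficients has modulus at most $\int f_0$. As $\|f_0\|=1$, this gives $\int f_0\ge1/\Gamma$. Now use (14) with $l=0$.

**Property 2.** There are at most $\prod_{i\le l}\eta_i^{-8k}\le\eta_l^{-16k}$ possible lists $(Q_0,\dots,Q_l)$. Each list determines $f_l$. By (14), $\mathcal F$ therefore has an $\eta_l^g$-cover of this size. In addition, $|\mathcal F|\le\eta_L^{-16k}$.

Given $r$, let $l\le L$ be the first index with $\eta_l^g\le r$, or let $l=L$ if there is none. If $l=0$, the size is at most $e^H$. Otherwise $r<\eta_{l-1}^g=\eta_l^{g/2}$, and

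$$\eta_l^{-16k}\le\eta_l^{-\theta g/2}\le r^{-\theta}.$$

**Property 3.** Since $\dim V>k$, some $Q$ on the unit sphere vanishes on $X$. Put $f=f_L$ and $f^\sharp=(Q_L-Q)^{j_L}R_L\in\mathcal P_m$. These agree on $X$, and

$$\|f^\sharp\|\le2\eta_L^{\,j}\le2\exp\big(-2^LH\bar z/64\big).$$

Finally, $L\ge\theta\bar z/264-1$, which gives the stated bound. For the last assertion of the lemma, run the construction with $L=0$. ∎

### E.4 Proof of Lemma 7

Let $s=\lfloor c_0\lambda^{1/(d+1)}\rfloor$, with $c_0\le1$ small. Since $z<1$, we have $2\le s\le k^{1/d}$. Divide $\mathbb T^d$ into $\ell^d$ equal cubes, where $\ell=\lceil k^{1/d}/s\rceil\le k^{1/d}$. For any $X$, one of these cubes contains at most $s^d$ sensors.

Consider the normalized Dirichlet kernel

$$\Psi(x)=\prod_{i=1}^d\frac{\sin((4\ell+1)\pi x_i)}{(4\ell+1)\sin(\pi x_i)}\in\mathcal P_{2\ell}.$$

It satisfies $|\Psi|\le\Psi(0)=1$, and $|\Psi|\le1/4$ outside the cube $\|x\|_\infty<1/(2\ell)$. Bernstein's inequality gives $\Psi\ge1/2$ on $\|x\|_\infty\le1/(26d\ell)$. This smaller cube is a full period cell for functions of the form $p(13d\ell x)$.

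For each cube $I$ of the partition, with center $x_I$, let

$$V_I=\{\Psi(x-x_I)^s\,p(13d\ell x):\ p\in\mathcal P_s\}.$$

This space has dimension $(2s+1)^d>s^d$. It lies in $\mathcal P_q$, where $q=15ds\ell\le30dk^{1/d}$. Each $Q\in V_I$ has $\|Q\|_\infty\ge2^{-s}\|p\|_\infty$. Outside $I$ we therefore have

$$|Q|\le4^{-s}\|p\|_\infty\le2^{-s}\|Q\|_\infty.$$

Take a $2^{-s}$-cover of the unit sphere of each $V_I$. Let $\mathcal F$ consist of the $j$-th powers of all the centers, where $j=2\lfloor m/(2q)\rfloor$. Since $k\le c\lambda^d$, we have $j\ge c\lambda/k^{1/d}$. For small $c_0$,

$$|\mathcal F|\le k(3\cdot2^s)^{(2s+1)^d}\le e^H .$$

Property 1 holds by the argument given for $f_0$ in E.3.

Given $X$, choose a cube $I$ with at most $s^d$ sensors, and a unit vector $Q\in V_I$ that vanishes at those sensors. The nearest center has modulus at most $2^{1-s}$ at every sensor of $X$. Its $j$-th power is therefore at most $2^{-(s-1)j}\le e^{-c\lambda w}$ on $X$. ∎
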